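\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[2]{\langle#1,#2\rangle}
\newcommand{\rout}{\rho_{\mathrm{out}}}
\newcommand{\rin}{\rho_{\mathrm{in}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
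\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{\textbf{Optimal Numbers of Hyperplanes and Trajectories for Bounding the Reachable Sets of a Class of Single-Input Linear Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Manzie and Dower bound the value of a linear differential game from below using hyperplanes and from above using trajectories of a system with a trimmed control set. This paper determines how accurately $M$ hyperplanes or $M$ trajectories can locate the backwards reachable set to a point in dimension $n$. Accuracy is measured by a dilation factor, and the game is assumed to be equivalent to its trimmed system. If that system is time-invariant and controllable with one symmetrically bounded input, then, for $C_0n\le M\le 2^n$, the optimal factor has order $\sqrt{\log n/\log\log M}$ for hyperplanes and $\sqrt{n/\log(M/n)}$ for trajectories. The constants depend only on a bound for the horizon times the spectral radius. The same orders hold for a class of time-varying systems. Thus, $O(n)$ hyperplanes lose only a sub-logarithmic factor, yet any fixed factor requires $\exp(n^{\Omega(1)})$ of them. The proofs identify the reachable set with a ball of sequences of bounded mean oscillation. An example shows that adding a second input to a chain of integrators can remove the advantage of hyperplanes, up to a factor of $\log n$.
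\end{abstract}

\section{Introduction}
The states from which a controller can reach a target against an adversary form a sublevel set of the value function of a differential game. Grids for computing this function grow exponentially with the state dimension $n$, so bounds with a sparse description are of practical interest. For linear dynamics, Liu, Manzie and Dower \cite{LMD} construct a lower bound from finitely many hyperplanes, extending \cite{HST}, and an upper bound from finitely many trajectories of a single-player system. The cost of their scheme is governed by the number $M$ of these objects, and the bounds are valid for every $M$. How $M$ must grow with $n$ for the bounds to stay accurate is not determined there.

Polytopic approximation of convex bodies is well understood in fixed dimension \cite{Dudley}. In high dimension, polynomially many vertices or facets approximate any symmetric convex body within a dilation factor of $\sqrt n$ \cite{Barvinok}. For the Euclidean ball, this can be improved only by a factor of order $\sqrt{\log n}$ \cite{BF,CP,Gluskin}. Recent work on the related containment problem for zonotopes can be found in \cite{ERRS}. These results do not determine the number of facets needed for the reachable set of a given system. Even for a chain of integrators, whose reachable set is described in detail in \cite{HH}, this number appears to be unknown.

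In this paper, the optimal accuracy of both bounds is found, up to constants, for a class of single-input games with a point target. Let $\rout$ and $\rin$ be the smallest dilation factors between the reachable set and its approximations by $M$ hyperplanes and by $M$ trajectories. It is shown that
\begin{equation}
\rout\asymp\sqrt{\frac{\log n}{\log\log M}},\qquad \rin\asymp\sqrt{\frac{n}{\log(M/n)}},\qquad C_0n\le M\le2^n.
\label{eq:rates}
\end{equation}
The game is assumed to satisfy the conditions under which the bounds of \cite{LMD} are tight along trajectories, with a symmetric trimmed control set. The class then contains time-varying scalar equations of order $n$ under a bound on their coefficients (Theorem \ref{thm:main}). It also contains every controllable time-invariant single-input system, with constants depending only on a bound for the horizon times the spectral radius (Corollary \ref{cor:lti}).

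Hence, within this class, no rule for selecting polynomially many hyperplanes keeps the loss bounded as $n$ grows. On the other hand, $O(n)$ hyperplanes attain an accuracy for which $\exp(n^{1-o(1)})$ trajectories are needed. This advantage can disappear with two inputs: for a chain of integrators with a suitable second input, $\rout$ is at least of order $\sqrt{n/\log(M/n)}/\log n$ (Theorem \ref{thm:two}).

The proofs pass through sequences of bounded mean oscillation (BMO). The duality between such sequences and band-limited functions or polynomials in $L^1$ is known \cite{Eoff,Bessonov,BP}; see also \cite{Muller} for isomorphisms between polynomial and dyadic Hardy spaces. The version needed here is proved for completeness. Given this description, the order of $\rin$ follows from standard convex geometry. The contributions are the matching estimates for the number of facets of the BMO ball, their transfer to the above class of systems uniformly in $n$, and the two-input example.

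Section \ref{sec:prelim} defines the dilation factors and recalls the results that are used. Section \ref{sec:main} proves \eqref{eq:rates}, and Section \ref{sec:lti} applies it to time-invariant games. The example is given in Section \ref{sec:example}.

\section*{Notation}
The Euclidean inner product, norm, and closed unit ball of $\R^n$ are written $\iprod{\cdot}{\cdot}$, $\norm{\cdot}$, and $\mathbb B^n$. The last coordinate vector is $e_n$ and the transpose of $A$ is $A'$. The $L^1$ norm of a function on its stated interval is $\norm{\cdot}_1$, and $\Pi_m$ is the space of real polynomials of degree less than $m$. Minkowski sums and differences are written $\oplus$ and $\ominus$. A compact convex set $K$ has support function $h_K(p)\doteq\max_{x\in K}\iprod px$ and polar $K^\circ\doteq\{p\,|\,h_K(p)\le1\}$. It is symmetric if $K=-K$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, whereas subscripted constants $c_0,C_0,C_1,C_2$ are fixed. The relation $\asymp$ denotes equality up to constant factors.

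\section{Preliminaries}
\label{sec:prelim}
Consider the game of \cite{LMD}, with dynamics
\begin{equation*}
\dot\xi(s)=A(s)\xi(s)+B(s)u(s)+E(s)d(s),\quad\text{a.e. }s\in(0,T),
\end{equation*}
in which $\xi(s)\in\R^n$ and $A,B,E$ are continuous. The inputs $u$ and $d$ take values in non-empty compact convex sets $\U$ and $\D$, and respectively minimise and maximise $g(\xi(T))$. As in the numerical example of \cite{LMD}, let $g(x)\doteq\norm x$. The value function is denoted by $v$.

\begin{assumption}
For all $s\in[0,T]$, the trimmed set $\W(s)\doteq B(s)\U\ominus(-E(s)\D)$ is non-empty and symmetric, and $\W(s)\oplus(-E(s)\D)=B(s)\U$.
\label{ass:trim}
\end{assumption}

Apart from symmetry, these are Assumptions 3 and 4 of \cite{LMD}. They imply that the game has the same Hamiltonian, and hence the same value, as the single-player system $\dot\xi=A(s)\xi+\omega$ with $\omega(s)\in\W(s)$ \cite[Lem 3]{LMD}. Consequently, the backwards reachable set $\cR\doteq\{x\,|\,v(0,x)\le0\}$ is compact, convex, and symmetric, with
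\begin{equation}
h_\cR(p)=\int_0^Th_{\W(s)}(\lambda(s))\,ds,\qquad\dot\lambda=-A'\lambda,\quad\lambda(0)=p.
\label{eq:support}
\end{equation}

\subsection{Dilation Factors}
For this cost, the lower bound of \cite[Thm 4]{LMD} with $M$ hyperplanes is
\[
\underline v(0,x)=\max_{i\le M}\{\iprod{p_i}x-h_\cR(p_i)\},
\]
and the directions of the $p_i$ may be chosen freely. Thus, $\{\underline v(0,\cdot)\le0\}$ is an arbitrary intersection of $M$ supporting half-spaces of $\cR$. For the upper bound $\bar v$ of \cite[Thm 3]{LMD} with distinct levels, $\{\bar v(0,\cdot)\le0\}$ is the convex hull of the initial states of those selected trajectories that end at the origin. These states are arbitrary points of $\cR$. The best accuracy of the two bounds is therefore described by the following quantities with $K=\cR$.

\begin{definition}
For a symmetric convex body $K\subset\R^n$, let
\begin{align*}
\rout(K,M)&\doteq\inf\{\rho\,|\,K\subseteq P\subseteq\rho K\text{ for an intersection $P$ of at most $M$ half-spaces}\},\\
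\rin(K,M)&\doteq\inf\{\rho\,|\,P\subseteq K\subseteq\rho P\text{ for a convex hull $P$ of at most $M$ points}\}.
\end{align*}
\end{definition}

Multiplying both control sets by $\rho$ changes $\cR$ to $\rho\cR$, so these factors measure by how much a bound misjudges the control authority. They do not depend on the state coordinates. More generally, write $d_{\rm BM}(K,\tilde K)\le\beta$ if $K\subseteq\Theta\tilde K\subseteq\beta K$ for an invertible matrix $\Theta$. Each dilation factor of $K$ is then within a factor of $\beta$ of that of $\tilde K$.

The main results concern the following class of systems. The absolute constant $c_0>0$ is fixed in Lemma \ref{lem:poly}.

\begin{assumption}
The trimmed system is the scalar equation
\[
\eta^{(n)}(s)+\sum_{k=1}^na_k(s)\eta^{(n-k)}(s)\in[-w(s),w(s)],\qquad\xi=(\eta,\dot\eta,\ldots,\eta^{(n-1)}),
\]
in which $w>0$ and $a_k$ are continuous, $\max w\le\kappa\min w$, and $|a_k(s)|\le(c_0n/T)^k$ on $[0,T]$.
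\label{ass:scalar}
\end{assumption}

\begin{remark}
Both assumptions hold with $\kappa=1$, for any $n$ and $T$, for the integrator game $\eta^{(n)}=u+d$ with $|u|\le2$ and $|d|\le1$.
\end{remark}

\subsection{Results from Harmonic Analysis and Convex Geometry}
For a bounded measurable function $\phi$ on $\R$, let $\norm\phi_{\rm BMO}$ be the supremum of $|I|^{-1}\int_I|\phi-\phi_I|$ over intervals of length at most $2\pi$, in which $\phi_I$ is the mean on $I$. The inequalities of Fefferman and of John and Nirenberg are recalled from \cite[Chap VI]{Garnett}.

\begin{theorem}
\begin{enumerate}[(a)]
\item If $\phi$ is $2\pi$-periodic and $G$ is a trigonometric polynomial with only positive frequencies, then $|\int_{-\pi}^\pi G\phi|\le C\norm\phi_{\rm BMO}\int_{-\pi}^\pi|G|$.
\item If $|I|\le2\pi$, then $|I|^{-1}\int_I|\phi-\phi_I|^4\le C\norm\phi_{\rm BMO}^4$.
\end{enumerate}
\label{thm:harmonic}
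\end{theorem}

Assertion (a) below is from \cite{BF,CP,Gluskin}. Assertion (b) is from \cite{LPRT}; see also \cite[Thm 1.2]{GKKMR}.

\begin{theorem}
\begin{enumerate}[(a)]
\item If $M\ge n$ and $x_1,\ldots,x_M\in\mathbb B^n$, then
\[
\vol(\conv\{\pm x_i\})^{1/n}\le C\sqrt{\log(1+M/n)}\,/\,n.
\]
\item If $M\ge Cn$, there exist $x_1,\ldots,x_M\in\{-1,1\}^n$ such that
\[
\conv\{\pm x_i\}\supseteq c\big([-1,1]^n\cap\sqrt{\log(eM/n)}\,\mathbb B^n\big).
\]
\end{enumerate}
\label{thm:convex}
\end{theorem}

The usual net argument will also be used: the unit ball of an $m$-dimensional normed space contains a set of at most $5^m$ points whose convex hull contains the ball of radius $\frac12$. Dually, for a seminorm $\nu$ of rank $m$, there are at most $5^m$ linear functionals whose maximum lies between $\nu/2$ and $\nu$.

\section{Main Results}
\label{sec:main}
The set $\cR$ is first compared with a model body $\cB_n$ that does not depend on the system. The dilation factors of $\cB_n$ are then estimated. Throughout,
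\begin{equation}
C_0n\le M\le2^n,
\label{eq:range}
\end{equation}
in which $C_0$ is a sufficiently large absolute constant. In particular, \eqref{eq:range} forces $n$ to be large.

\subsection{Characterising the Reachable Set}
Extend each $y\in\R^n$ by zero to a sequence on $\Z$. For a finite interval $I\subset\Z$, let $y_I$ be the mean of $y$ on $I$, and define
\[
\osc(y,I)\doteq\Big(\frac1{|I|}\sum_{j\in I}|y_j-y_I|^2\Big)^{1/2},\qquad\norm y_*\doteq\sup_I\osc(y,I),\qquad\cB_n\doteq\{y\in\R^n\,|\,\norm y_*\le1\}.
\]
Owing to the extension by zero, $\norm\cdot_*$ is a norm.

\begin{lemma}
Let Assumptions \ref{ass:trim}--\ref{ass:scalar} hold. There is a linear bijection $\Psi:\R^n\to\Pi_n$ such that, with $L^1$ norms taken on $[0,T]$,
\[
\tfrac23(\min w)\norm{\Psi p}_1\le h_\cR(p)\le2(\max w)\norm{\Psi p}_1,\quad\forall p\in\R^n.
\]
\label{lem:poly}
\end{lemma}
\begin{proof}
Let $f\doteq\lambda_n$ in \eqref{eq:support}, so that $h_\cR(p)=\int_0^Tw|f|$. The costate equations are $\dot\lambda_i=-\lambda_{i-1}+a_{n+1-i}f$, with $\lambda_0\doteq0$. Writing $V\phi(s)\doteq\int_0^s\phi$ and integrating these equations in turn gives
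\begin{equation}
f+\sum_{k=1}^n(-1)^kV^k(a_kf)=\sum_{i=0}^{n-1}p_{n-i}\frac{(-s)^i}{i!}\in\Pi_n.
\label{eq:volterra}
\end{equation}
In particular, $p\mapsto f$ is injective.

Lemma \ref{lem:jackson} in the appendix provides operators $V_m$ on $L^1[0,T]$, of norm at most $C_1T/m$, such that $V_m-V$ takes values in $\Pi_m$. Since $V\Pi_{m-1}\subset\Pi_m$, induction on $k$ shows that $V_mV_{m-1}\cdots V_{m-k+1}-V^k$ takes values in $\Pi_m$ for $k\le m$. Hence, by \eqref{eq:volterra},
\[
\Psi p\doteq f+\sum_{k=1}^n(-1)^kV_nV_{n-1}\cdots V_{n-k+1}(a_kf)\in\Pi_n.
\]
Fix $c_0\doteq1/(3eC_1)$. As $n!/(n-k)!\ge(n/e)^k$,
\[
\norm{\Psi p-f}_1\le\sum_{k=1}^n\Big(\frac{eC_1T}n\Big)^k\Big(\frac{c_0n}T\Big)^k\norm f_1\le\tfrac12\norm f_1.
\]
This gives the stated inequalities. It also shows that $\Psi$ is injective, and thus bijective.
\end{proof}

Let $\cS_n\doteq\operatorname{span}\{\sin\theta,\ldots,\sin n\theta\}$ carry the $L^1[0,\pi]$ norm. The substitution
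\begin{equation}
S(\theta)=\tfrac T2\,f\big(\tfrac T2(1+\cos\theta)\big)\sin\theta
\label{eq:subst}
\end{equation}
is an isometry from $\Pi_n\subset L^1[0,T]$ onto $\cS_n$. Put $N\doteq n+1$ and $\theta_j\doteq j\pi/N$, and define the sampling map $\sigma:\cS_n\to\R^n$ by $\sigma(S)_j\doteq\frac\pi N(-1)^jS(\theta_j)$. The next lemma is a form of the duality in \cite{Eoff,Bessonov}.

\begin{lemma}
For all $y\in\R^n$,
\[
c\norm y_*\le\sup\{\iprod{\sigma(S)}y\,|\,S\in\cS_n,\ \norm S_1\le1\}\le C\norm y_*.
\]
\label{lem:dual}
\end{lemma}
\begin{proof}
\emph{Subclaim (a): the right-hand inequality holds.} Let $y^\sharp$ be the function on $\R$ that equals $y_j$ on the cell of length $\pi/N$ centred at $\theta_j$, for each $j\in\Z$. An interval at least as long as a cell is covered by consecutive cells of at most three times its length. A shorter interval meets at most two cells, and $|y_{j+1}-y_j|\le2\norm y_*$. Thus,
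\begin{equation}
\norm{y^\sharp}_{\rm BMO}\le C\norm y_*.
\label{eq:step}
\end{equation}
Let $\tilde y$ be the odd $2\pi$-periodic function that equals $y^\sharp$ on $[0,\pi]$. On any interval of length $2\pi$, it is a signed sum of at most three translated or reflected copies of $y^\sharp$. Hence, $\norm{\tilde y}_{\rm BMO}\le C\norm y_*$.

Fix $S\in\cS_n$ and write
\[
F(\theta)\doteq e^{iN\theta}S(\theta)=\sum_{k=1}^{2N-1}F_ke^{ik\theta},\qquad\hat y_k\doteq\frac1{2N}\sum_{j=0}^{2N-1}\tilde y(\theta_j)e^{ik\theta_j}.
\]
Since $S$ and $\tilde y$ are real, $F_{2N-k}=\overline{F_k}$ and $\hat y_{2N-k}=\overline{\hat y_k}$. Since both are odd, $\iprod{\sigma(S)}y=\pi\sum_kF_k\hat y_k$. Integration over the cells gives
\[
\frac1{2\pi}\int_{-\pi}^\pi\tilde y(\theta)e^{ik\theta}d\theta=\hat y_k\sinc\big(\tfrac k{2N}\big),\qquad\sinc x\doteq\frac{\sin\pi x}{\pi x}.
\]
Fix a smooth real function $\chi$ with compact support in $(-1,1)$ such that $\chi(x)+\chi(1-x)=1$ on $[0,1]$. Let $\mu\doteq\chi/\sinc$, extended by zero, and $G(\theta)\doteq\sum_k\mu(\frac k{2N})F_ke^{ik\theta}$. Then,
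\[
\iprod{\sigma(S)}y=2\pi\operatorname{Re}\sum_k\chi\big(\tfrac k{2N}\big)F_k\hat y_k=\operatorname{Re}\int_{-\pi}^\pi G\tilde y.
\]
As $\mu$ is smooth with compact support, $\mu(x)=\int_\R\hat\mu(\tau)e^{ix\tau}d\tau$ for an integrable $\hat\mu$. Thus, $G(\theta)=\int_\R\hat\mu(\tau)F(\theta+\frac\tau{2N})d\tau$, and $\int_{-\pi}^\pi|G|\le C\norm S_1$. Subclaim (a) follows from Theorem \ref{thm:harmonic}(a).

\emph{Subclaim (b): the left-hand inequality holds.} Fix an interval $I$ with $\osc(y,I)>0$. Define $z\in\R^n$ by $z\doteq(y-y_I)\mathbf 1_I$ if $I\subseteq\{1,\ldots,n\}$, and by $z\doteq y\mathbf 1_I$ otherwise. In both cases,
\[
\iprod zy=\norm z^2\ge|I|\osc(y,I)^2.
\]
Let $\alpha$ be the odd extension of $z$ to $\Z/2N\Z$. In the first case, $\alpha$ is a sum of two zero-sum sequences of norm $\norm z$, each supported on $|I|$ consecutive indices. In the second case, $I$ contains $1$ or $n$, so the zero-sum sequence $\alpha$ is itself supported on at most $2|I|+1$ cyclically consecutive indices. Lemma \ref{lem:atom} in the appendix then gives $S_\alpha\in\cS_n$ with
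\[
\sigma(S_\alpha)=\tfrac\pi Nz,\qquad\norm{S_\alpha}_1\le C\sqrt{|I|}\,\norm z/N.
\]
Therefore, $\iprod{\sigma(S_\alpha)}y/\norm{S_\alpha}_1\ge c\norm z/\sqrt{|I|}\ge c\osc(y,I)$. Taking the supremum over $I$ gives subclaim (b).
\end{proof}

\begin{theorem}
Let Assumptions \ref{ass:trim}--\ref{ass:scalar} hold. Then, $d_{\rm BM}(\cR,\cB_n)\le C\kappa$.
\label{thm:model}
\end{theorem}
\begin{proof}
Lemma \ref{lem:dual} compares two support functions. It shows that the image under $\sigma$ of the unit ball of $\cS_n$ lies between $c\cB_n^\circ$ and $C\cB_n^\circ$. In particular, $\sigma$ is invertible. Composing $\Psi$, \eqref{eq:subst}, and $\sigma$ gives $d_{\rm BM}(\cR^\circ,\cB_n^\circ)\le C\kappa$ by Lemma \ref{lem:poly}. The assertion follows by taking polars.
\end{proof}

\subsection{Counting Hyperplanes}
A dyadic interval of level $\ell\ge0$ is a set $\{(i-1)2^\ell+1,\ldots,i2^\ell\}$ with $i\in\Z$. Given $L\ge1$, let $I_0\doteq\{1,\ldots,2^L\}$, and let $\cD$ be the family of dyadic subintervals of $I_0$ of level at least one.

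The lower estimate uses a random sequence that oscillates at all $L$ levels, so that its norm is at least of order $\sqrt L$ on average. A fixed functional can gain only $O(\sqrt{\log k})$ from any $k$ of these oscillations. Its remaining terms are controlled by concentration. This way of splitting a random signed sum is taken from \cite{MS}.

\begin{lemma}
Let \eqref{eq:range} hold. Then, $\rout(\cB_n,M)\ge c\sqrt{\log n/\log\log M}$.
\label{lem:outlow}
\end{lemma}
\begin{proof}
Let $L\doteq\lfloor\log_2n\rfloor$. For $I\in\cD$, define
\[
\psi_I(j)\doteq\mathbf 1_I(j)\sin\frac{2\pi(j-\min I+\frac12)}{|I|}.
\]
Each $\psi_I$ has zero sum, is bounded by one, has Lipschitz constant at most $2\pi/|I|$ on $\Z$, and satisfies $\norm{\psi_I}^2\ge|I|/2$.

\emph{Subclaim (a): if $\cF\subseteq\cD$ has at most $k$ members and $\epsilon_I\in\{-1,1\}$, then}
\begin{equation}
\Big\lVert\sum_{I\in\cF}\epsilon_I\psi_I\Big\rVert_*\le C\sqrt{\log(2k)}.
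\label{eq:sparse}
\end{equation}
For $\tilde I\subseteq I$, the zero-sum and Lipschitz properties give $|\iprod{\psi_I}{\psi_{\tilde I}}|\le2\pi|\tilde I|^2/|I|$. The sum of these bounds over all dyadic $\tilde I\subseteq I$ is at most $4\pi|I|$. Dyadic intervals are nested or disjoint, so for any $\cF_0\subseteq\cF$,
\begin{equation}
\Big\lVert\sum_{I\in\cF_0}\epsilon_I\psi_I\Big\rVert^2\le8\pi\sum_{I\in\cF_0}|I|.
\label{eq:bessel}
\end{equation}
Fix an interval $J$. At most two dyadic intervals $I$ of each length greater than $|J|$ meet $J$, and the corresponding $\psi_I$ varies by at most $2\pi|J|/|I|$ on $J$. Together, these contribute at most $8\pi$ to the oscillation on $J$.

Let $\cF_0$ consist of the members of $\cF$ that meet $J$ and have length at most $|J|$. Those of any one length have total length at most $3|J|$. There are at most $1+\log_2k$ possible lengths above $|J|/k$, and the remaining members have total length at most $|J|$. By \eqref{eq:bessel}, $\cF_0$ contributes at most $(8\pi(4+3\log_2k))^{1/2}$ to the oscillation on $J$. This proves subclaim (a).

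Now, let $Y\doteq\sum_{I\in\cD}\epsilon_I\psi_I$, in which the signs are independent and uniform.

\emph{Subclaim (b): if $z_1,\ldots,z_M\in\cB_n^\circ$, then $\Ex\max_i\iprod{z_i}Y\le C\sqrt{\log\log M}$.} Fix $i$, and arrange the numbers $|\iprod{z_i}{\psi_I}|$ as $\beta_1\ge\beta_2\ge\cdots$, followed by zeros. Choosing matching signs in \eqref{eq:sparse} gives
\[
k\beta_k\le\sum_{j\le k}\beta_j\le C\sqrt{\log(2k)},\quad\forall k\ge1.
\]
Hence, $\sum_{j>k}\beta_j^2\le C\log(2k)/k$. Take $k\doteq\lceil\log M\rceil$. The $k$ largest terms of $\iprod{z_i}Y$ contribute at most $C\sqrt{\log(2k)}$ for every choice of signs. The sum $X_i$ of the other terms satisfies
\[
\Ex e^{\tau X_i}\le\exp\big(C\tau^2\log(2k)/k\big),\quad\forall\tau>0.
\]
By Jensen's inequality, $\Ex\max_iX_i\le(\log M)/\tau+C\tau\log(2k)/k$. Selecting $\tau=k/\sqrt{\log(2k)}$ proves subclaim (b).

\emph{Subclaim (c): $\Ex\norm Y_*\ge c\sqrt L$.} The variances $s_j^2\doteq\sum_I\psi_I(j)^2$ are at most $L$, and their mean on $I_0$ is at least $L/2$. As $Y$ has zero mean on $I_0$, Khintchine's inequality gives
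\[
\Ex\norm Y_*\ge2^{-L}\sum_{j\in I_0}\Ex|Y_j|\ge c\,2^{-L}\sum_{j\in I_0}s_j\ge c\,2^{-L}\sum_{j\in I_0}\frac{s_j^2}{\sqrt L}\ge c\sqrt L.
\]

Finally, let $\cB_n\subseteq P\subseteq\rho\cB_n$, in which $P$ is an intersection of $M$ half-spaces. The first inclusion allows these to be written as $\iprod{z_i}y\le1$ with $z_i\in\cB_n^\circ$. The second gives $\norm y_*\le\rho\max_i\iprod{z_i}y$ for all $y$. The assertion follows by setting $y=Y$ and using subclaims (b) and (c).
\end{proof}

The matching construction treats about $\log\log M$ consecutive levels at a time. The finest levels are treated singly, which keeps the construction within a budget as small as $C_0n$.

\begin{lemma}
Let \eqref{eq:range} hold. Then, $\rout(\cB_n,M)\le C\sqrt{\log n/\log\log M}$.
\label{lem:outup}
\end{lemma}
\begin{proof}
Let $L\doteq\lceil\log_2n\rceil$. Let $\Delta(y)$ be the maximum of $\frac12|y_I-y_{\tilde I}|$ over adjacent dyadic intervals $I,\tilde I$ of equal length at most $2^L$. At most $8n$ such pairs meet $I_0$, and the others contribute zero. For each pair,
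\begin{equation}
\osc(y,I\cup\tilde I)^2=\tfrac12\osc(y,I)^2+\tfrac12\osc(y,\tilde I)^2+\tfrac14|y_I-y_{\tilde I}|^2,
\label{eq:pair}
\end{equation}
so $\Delta(y)\le\norm y_*$. An interval $J$ with $|J|\le2^L$ lies in such a union of length at most $4|J|$. If $|J|>2^L$, then
\[
\osc(y,J)^2\le2^{-L}\norm y^2=\osc(y,I_0)^2+y_{I_0}^2,\qquad|y_{I_0}|\le2\Delta(y).
\]
With \eqref{eq:pair}, this yields the classical dyadic estimate
\begin{equation}
\norm y_*\le C\max\Big\{\Delta(y),\ \max_{I\in\cD}\osc(y,I)\Big\}.
\label{eq:dyadic}
\end{equation}
For $J\in\cD$, let the Haar vector $H_J$ equal $|J|^{-1/2}$ on the left half of $J$, $-|J|^{-1/2}$ on the right half, and zero elsewhere. For $I\in\cD$, Parseval's identity gives
\[
\osc(y,I)^2=\frac1{|I|}\sum_{J\in\cD,\,J\subseteq I}\iprod y{H_J}^2.
\]

Put $r\doteq\lfloor\frac12\log_2\log M\rfloor\in[1,L]$ and $\ell_0\doteq\lceil L/r\rceil$. Place each of the levels $1,\ldots,\ell_0$ in its own group. Divide the remaining levels into at most $\ell_0$ groups, each of at most $r$ consecutive levels. For $I\in\cD$, define
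\[
\nu_I(y)^2\doteq\frac1{|I|}\sum_J\iprod y{H_J}^2,
\]
with the sum taken over those $J\subseteq I$ whose level is in the same group as that of $I$. Then, $\nu_I(y)\le\norm y_*$. In Parseval's identity for $I$, the group of $I$ contributes $\nu_I(y)^2$. Each lower group contributes the average of $\nu_{\tilde I}(y)^2$ over the intervals $\tilde I\subset I$ at the top level of that group. Hence,
\begin{equation}
\max_{I\in\cD}\osc(y,I)\le\sqrt{2\ell_0}\,\max_{I\in\cD}\nu_I(y).
\label{eq:groups}
\end{equation}

The seminorm $\Delta$ is a maximum of at most $16n$ linear functionals. Each $\nu_I$ of level at most $\ell_0$ is a maximum of two, which gives at most $4n$ more. There are fewer than $2^{L-\ell_0}$ other seminorms $\nu_I$, each of rank less than $2^r$. By the net argument, each can be approximated from below within a factor of two by at most $5^{2^r}$ functionals. The total number of functionals is at most
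\[
20n+2^{L-\ell_0}\,5^{\sqrt{\log M}}.
\]
If $M\ge n^2$, the second term is at most $2\sqrt M\,5^{\sqrt{\log M}}\le M/2$. If $M<n^2$, then $\ell_0\ge c\log n/\log\log n$, so $5^{\sqrt{\log M}}\le2^{\ell_0}$ for large $n$, and the second term is at most $2n$. In either case, the total is at most $M$ when $C_0$ is large.

By \eqref{eq:dyadic} and \eqref{eq:groups}, the maximum of these functionals lies between $c\norm y_*/\sqrt{\ell_0}$ and $\norm y_*$. The set $P$ on which they are all at most one therefore satisfies $\cB_n\subseteq P\subseteq C\sqrt{\ell_0}\,\cB_n$. As $\ell_0\le C\log n/\log\log M$, the assertion holds.
\end{proof}

\subsection{Counting Trajectories}

\begin{lemma}
Let \eqref{eq:range} hold. Then, $\rin(\cB_n,M)\asymp\sqrt{n/\log(M/n)}$, with absolute constants.
\label{lem:in}
\end{lemma}
\begin{proof}
For $I=\{1,\ldots,2n\}$, $2n\osc(y,I)^2=\norm y^2-\frac1{2n}(\sum_jy_j)^2\ge\frac12\norm y^2$. Also, $\norm y_*\le\max_j|y_j|$. Thus,
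\begin{equation}
[-1,1]^n\subseteq\cB_n\subseteq2\sqrt n\,\mathbb B^n.
\label{eq:sandwich}
\end{equation}
Put $k\doteq\log(M/n)\le n$. If $P\subseteq\cB_n\subseteq\rho P$ and $P$ has at most $M$ vertices, then \eqref{eq:sandwich} and Theorem \ref{thm:convex}(a) give $2\le\rho\vol(P)^{1/n}\le C\rho\sqrt{k/n}$. This is the lower estimate.

For the upper estimate, let $\tau\doteq C_2\sqrt{n/k}$ with $C_2\ge2$ sufficiently large. Write $y\in\cB_n$ as $y^{(1)}+y^{(2)}$, in which $y^{(1)}$ is obtained by clipping each entry to $[-\tau,\tau]$. By \eqref{eq:sandwich},
\[
y^{(1)}\in\tau\big([-1,1]^n\cap\sqrt k\,\mathbb B^n\big).
\]
Theorem \ref{thm:convex}(b), applied with $\lfloor M/4\rfloor$ points, gives a symmetric polytope $P_1\subseteq\cB_n$ with at most $M/2$ vertices such that $y^{(1)}\in C\tau P_1$ for every $y\in\cB_n$.

The entries of $y^{(2)}$ are obtained from those of $y$ by a 1-Lipschitz map that fixes zero. Such a map cannot increase a variance, so $y^{(2)}\in\cB_n$. Moreover, $|y_I|\le1$ by \eqref{eq:sandwich}, so \eqref{eq:step} and Theorem \ref{thm:harmonic}(b) give $\sum_jy_j^4\le Cn$. Hence, $y^{(2)}$ has at most $m\doteq\lfloor Cn/\tau^4\rfloor\le n$ non-zero entries. If $m=0$, the proof is complete. Otherwise, apply the net argument to every coordinate subspace of dimension $m$. This gives a polytope $P_2\subseteq\cB_n$, independent of $y$, with $y^{(2)}\in2P_2$. Its number of vertices is at most
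\[
(5en/m)^m\le e^{C\sqrt{nm}}\le e^{Ck/C_2^2}\le e^k\le M/2.
\]
Consequently, $\cB_n\subseteq(C\tau+2)\conv(P_1\cup P_2)$.
\end{proof}

\begin{theorem}
Let Assumptions \ref{ass:trim}--\ref{ass:scalar} hold and let $C_0n\le M\le2^n$. Then,
\begin{align*}
\frac c\kappa\sqrt{\frac{\log n}{\log\log M}}&\le\rout(\cR,M)\le C\kappa\sqrt{\frac{\log n}{\log\log M}},\\
\frac c\kappa\sqrt{\frac n{\log(M/n)}}&\le\rin(\cR,M)\le C\kappa\sqrt{\frac n{\log(M/n)}}.
\end{align*}
\label{thm:main}
\end{theorem}
\begin{proof}
Combine Theorem \ref{thm:model} with Lemmas \ref{lem:outlow}--\ref{lem:in}.
\end{proof}

Both factors are non-increasing in $M$, so the estimates can be inverted. Fix $\kappa$ and a sufficiently large tolerance $\rho$. For all large $n$, the least numbers of hyperplanes and of trajectories that attain $\rho$ are, respectively,
\begin{equation}
\exp\big(n^{\Theta(1/\rho^2)}\big)\qquad\text{and}\qquad\exp\big(\Theta(n/\rho^2)\big),
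\label{eq:budget}
\end{equation}
with implied constants depending only on $\kappa$.

\begin{remark}
The lower estimates hold for all polyhedra of the stated size, however they are computed. They apply unchanged to the bounds of \cite{LMD} for any convex Lipschitz cost with $g(0)=0$ and $g>0$ elsewhere, since $\cR$ is the same for all such costs.
\end{remark}

\begin{remark}
By \eqref{eq:dyadic} and Theorem \ref{thm:model}, $O(n)$ convex quadratic inequalities describe a set between $\cR$ and $C\kappa\cR$. Thus, the growth in \eqref{eq:budget} is caused by the polyhedral form of the bounds.
\end{remark}

\section{Application: Time-Invariant Games}
\label{sec:lti}
For time-invariant systems, the coefficient condition in Assumption \ref{ass:scalar} can be removed by centring the spectrum.

\begin{corollary}
Let Assumption \ref{ass:trim} hold with $A$ constant, $\W(s)=[-1,1]b$, and $(A,b)$ controllable. Let $\Lambda>0$ be such that every eigenvalue of $A$ has modulus at most $\Lambda/T$. Then, \eqref{eq:rates} holds for $\cR$, with constants depending only on $\Lambda$. If $\operatorname{tr}A=0$ and $\Lambda\le c_0\sqrt n/2$, the constants are absolute.
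\label{cor:lti}
\end{corollary}
\begin{proof}
Let $\bar\mu\doteq\operatorname{tr}A/n$. By \eqref{eq:support}, $\cR$ is unchanged if $A$ is replaced by $A-\bar\mu\mathbb I_n$ and $\W(s)$ by $e^{-\bar\mu s}[-1,1]b$, in which $\mathbb I_n$ is the identity. By controllability, a change of coordinates puts the new system in the scalar form of Assumption \ref{ass:scalar}, with $\kappa=e^{|\bar\mu|T}\le e^\Lambda$. Its coefficients satisfy
\[
1+\sum_{k=1}^na_kz^k=\prod_{i=1}^n(1-\mu_iz),
\]
in which the centred eigenvalues $\mu_i$ have zero sum and $\frac1n\sum_i|\mu_i|^2\le\Lambda^2/T^2$. By the inequality of arithmetic and geometric means, for complex $z$,
\[
\prod_i|1-\mu_iz|^2\le\Big(\frac1n\sum_i|1-\mu_iz|^2\Big)^n\le\exp\big(n|z|^2\Lambda^2/T^2\big).
\]
Cauchy's estimate on $|z|=T/(\Lambda\sqrt n)$ gives $|a_k|\le(2\Lambda\sqrt n/T)^k$. Thus, Theorem \ref{thm:main} applies if $\Lambda\le c_0\sqrt n/2$, with $\kappa=1$ when $\operatorname{tr}A=0$.

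Otherwise, $n<(2\Lambda/c_0)^2$. Since $M\ge2n$, an Auerbach basis for the norm with unit ball $\cR$ shows that both dilation factors lie in $[1,n]$. So do both expressions in \eqref{eq:rates}, and the assertion follows.
\end{proof}

\section{A Two-Input Example}
\label{sec:example}
Consider a chain of $n$ integrators with a second input channel,
\begin{equation}
\dot\xi=A\xi+e_n(u_1+d_1)+b(u_2+d_2),\qquad\U=[-2,2]^2,\quad\D=[-1,1]^2,\quad T=1,
\label{eq:two}
\end{equation}
in which $A\xi=(\xi_2,\ldots,\xi_n,0)$. Assumption \ref{ass:trim} holds with $\W(s)=[-1,1]e_n\oplus[-1,1]b$. For $b=0$, Theorem \ref{thm:main} applies with $\kappa=1$. A vector $b$ will be chosen for which the system imitates a bank of oscillators, even though every eigenvalue of $A$ is zero. The frequencies are supplied by the following consequence of \cite[Thm 3]{GMPT}, which builds on work of Bourgain and Talagrand.

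\begin{theorem}
Let $\varphi_j(s)\doteq\sqrt2\cos(2\pi js)$ on $[0,1]$. For all large $m$, there is a set $\Gamma\subseteq\{1,\ldots,m\}$ with $|\Gamma|\ge m/2$ such that
\[
\norm z\le C\log m\,\Big\lVert\sum_{j\in\Gamma}z_j\varphi_j\Big\rVert_1,\quad\forall z\in\R^\Gamma.
\]
\label{thm:gmpt}
\end{theorem}

\begin{theorem}
For all large $n$, there is $b\in\R^n$ such that the reachable set of \eqref{eq:two} satisfies
\[
\rout(\cR,M)\ge\frac c{\log n}\sqrt{\frac n{\log(M/n)}},\qquad C_0n\le M\le2^n.
\]
\label{thm:two}
\end{theorem}
\begin{proof}
Take $\Gamma$ from Theorem \ref{thm:gmpt} with $m\doteq\lfloor n/400\rfloor$. Put $k\doteq2|\Gamma|<n$ and
\[
q(\zeta)\doteq\frac1{k!}\prod_{j\in\Gamma}(\zeta^2+4\pi^2j^2)=\sum_{i=0}^kq_i\zeta^i.
\]
Let $b_{n-i}\doteq(-1)^iq_i$ for $0\le i\le k$, and let the other entries of $b$ be zero. In \eqref{eq:support}, the map $p\mapsto f\doteq\lambda_n$ is a bijection onto $\Pi_n$, and $\lambda_{n-i}=(-1)^if^{(i)}$. Identifying $p$ with $f$ and writing $\partial$ for differentiation,
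\[
h_\cR(f)=\norm f_1+\norm{q(\partial)f}_1.
\]
Given $f$, let $\phi$ solve $q(\partial)\phi=0$ with $\phi^{(i)}(0)=f^{(i)}(0)$ for $0\le i<k$. Then, $\phi$ is a combination of $\cos(2\pi js)$ and $\sin(2\pi js)$ with $j\in\Gamma$. Define a linear map $Q:\Pi_n\to\R^\Gamma$ by
\[
\tfrac12\big(\phi(s)+\phi(1-s)\big)=\sum_{j\in\Gamma}(Qf)_j\varphi_j(s).
\]

\emph{Subclaim (a): $\norm{Qf}\le C(\log n)\,h_\cR(f)$.} The derivatives of $f-\phi$ of order less than $k$ vanish at zero. Hence, $f-\phi$ is the convolution of $k!\,q(\partial)f$ with $k$ exponentials of modulus one on $[0,\infty)$. The convolution of these exponentials has modulus at most $s^{k-1}/(k-1)!$, whose integral on $[0,1]$ is $1/k!$. Thus, $\norm{f-\phi}_1\le\norm{q(\partial)f}_1$, and so $\norm\phi_1\le h_\cR(f)$. Theorem \ref{thm:gmpt} gives subclaim (a).

\emph{Subclaim (b): $Q\cR^\circ$ contains the Euclidean ball of radius $\frac12$.} Let $\phi\doteq\sum_{j\in\Gamma}z_j\varphi_j$, and let $f\in\Pi_n$ be its Taylor polynomial of order $n-1$ at zero. Then, $Qf=z$. With $\Omega\doteq2\pi m\le n/63$, Taylor's theorem gives, on $[0,1]$ and for $0\le i\le k$,
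\[
|(f-\phi)^{(i)}|\le\frac{\sqrt{2m}\,\Omega^n}{(n-i)!}\norm z\le n^i\sqrt{2m}\Big(\frac{e\Omega}n\Big)^n\norm z.
\]
The coefficients of $q$ are non-negative, and $q(n)\le(2n)^k/k!\le e^{2n}$. Since $q(\partial)\phi=0$ and $e^3\Omega/n\le\frac13$,
\[
h_\cR(f)\le\norm\phi_1+(1+q(n))\sqrt{2m}\Big(\frac{e\Omega}n\Big)^n\norm z\le\big(1+2\sqrt{2m}\,3^{-n}\big)\norm z\le2\norm z.
\]
This proves subclaim (b).

Finally, suppose that $\cR\subseteq P\subseteq\rho\cR$ for an intersection $P$ of $M$ half-spaces. Taking polars gives $f_1,\ldots,f_M\in\cR^\circ$ with $\cR^\circ\subseteq\rho\conv\{\pm f_i\}$. Apply $Q$ and compare volumes in $\R^\Gamma$. Subclaims (a) and (b) and Theorem \ref{thm:convex}(a) yield
\[
\frac c{\sqrt{|\Gamma|}}\le C\rho\log n\,\frac{\sqrt{\log(1+M/|\Gamma|)}}{|\Gamma|}.
\]
As $|\Gamma|\asymp n$, the assertion holds.
\end{proof}

\begin{remark}
Polynomially many facets give $\rout\le\sqrt n$ for every symmetric convex body \cite{Barvinok}. For such budgets, \eqref{eq:two} is therefore within a power of $\log n$ of the worst possible case. The proof also applies to the $k$-dimensional single-input system $k!\,q(\partial)\eta\in[-1,1]$ on $[0,1]$, for which $\lambda_k$ ranges over the kernel of $q(\partial)$ and $\phi=f$. This system has $\Lambda\le2\pi k$, so the dependence on $\Lambda$ in Corollary \ref{cor:lti} cannot be removed.
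\end{remark}

\section{Conclusion}
The best dilation factors attainable by the hyperplane and trajectory bounds of \cite{LMD} were determined, up to constants, for a class of single-input games with a point target. Both bounds need superpolynomially many objects to attain a fixed factor. However, a linear number of hyperplanes loses only a factor of order $\sqrt{\log n/\log\log n}$, and a second input can destroy this advantage. The results concern relative accuracy of the reachable set at one time. They do not address additive errors in the value function, and the constants have not been optimised for small $n$. Whether the upper estimate for hyperplanes holds uniformly in the horizon for single-input systems with real eigenvalues is left open.

\appendix
\section{Supplementary Results}
The first lemma is an operator form of Jackson's theorem.

\begin{lemma}
For every $m\ge1$, there is a linear operator $V_m$ on $L^1[0,T]$, of norm at most $C_1T/m$, such that $V_m\phi-V\phi\in\Pi_m$ for all $\phi$. The constant $C_1$ is absolute.
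\label{lem:jackson}
\end{lemma}
\begin{proof}
Write $t=\frac T2(1+\cos\theta)$. For $s\in[0,T]$, the function $\theta\mapsto\mathbf 1_{\{t\ge s\}}$ is the indicator of a symmetric arc, and translating it by $\tau$ changes it by at most $2|\tau|$ in $L^1[-\pi,\pi]$. Convolve it with a Jackson kernel, that is, an even non-negative trigonometric polynomial of degree less than $m$, with integral one and first absolute moment at most $C/m$ \cite[Chap 7]{DL}. The result is even, so it equals $P_s(t)$ for some $P_s\in\Pi_m$ that depends continuously on $s$. Since $|dt|\le\frac T2|d\theta|$,
\[
\int_0^T|\mathbf 1_{\{t\ge s\}}-P_s(t)|\,dt\le C_1T/m.
\]
The operator $V_m\phi(t)\doteq\int_0^T(\mathbf 1_{\{t\ge s\}}-P_s(t))\phi(s)\,ds$ has the required properties.
\end{proof}

The second lemma is the usual estimate for the Hilbert transform of an atom.

\begin{lemma}
Let $\alpha$ be a real zero-sum sequence on $\Z/2N\Z$, and define
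\[
S_\alpha(\theta)\doteq\frac{\sin N\theta}{2N}\sum_j\alpha_j\cot\frac{\theta-\theta_j}2.
\]
Then, $S_\alpha$ is a trigonometric polynomial of degree at most $n$ with $S_\alpha(\theta_j)=(-1)^j\alpha_j$, and it is odd if $\alpha$ is odd. If $\alpha$ is supported on at most $\ell$ cyclically consecutive indices, then $\int_{-\pi}^\pi|S_\alpha|\le C\sqrt\ell\,\norm\alpha/N$.
\label{lem:atom}
\end{lemma}
\begin{proof}
Apply the identity $\sin(N\tau)\cot\frac\tau2=1+2\sum_{k=1}^{N-1}\cos k\tau+\cos N\tau$ with $\tau=\theta-\theta_j$. It shows that $S_\alpha$ has degree at most $N$, with top-degree term $\frac1{2N}(\sum_j\alpha_j)\cos N\theta=0$. The nodal values and the parity follow from the definition. The $2N$-point quadrature rule is exact for $S_\alpha^2$, so $\int_{-\pi}^\pi S_\alpha^2=\frac\pi N\norm\alpha^2$.

Let $\theta_*$ be a node in the support of $\alpha$, put $\delta\doteq\ell\pi/N$, and measure distances on the circle. By the Cauchy--Schwarz inequality, the integral of $|S_\alpha|$ over $|\theta-\theta_*|\le2\delta$ is at most $C\sqrt\ell\,\norm\alpha/N$. Elsewhere, the zero-sum property allows $\cot\frac{\theta-\theta_*}2$ to be subtracted from each cotangent, which gives
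\[
|S_\alpha(\theta)|\le\frac{C\delta}{N|\theta-\theta_*|^2}\sum_j|\alpha_j|.
\]
Integrating and using $\sum_j|\alpha_j|\le\sqrt\ell\,\norm\alpha$ completes the proof.
\end{proof}

\end{document}
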